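\documentclass[a4paper,12pt]{amsart}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\go}{\mathsf{go}}
\newcommand{\stp}{\mathsf{stop}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator*{\argmax}{arg\,max}

\title[Double DQN and overestimation]{The Delay in Double DQN Removes Overestimation Exactly on Graded Transition Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Double DQN selects an action with the online network and evaluates it with a delayed copy, in the hope that the delay removes overestimation. We determine when it does. Call a transition graph graded if any two paths with the same endpoints have the same length, as in every finite-horizon task whose state includes the time. On a graded graph, the overestimation of tabular Double DQN is exponentially small in the delay, uniformly in time. Every other graph carries an environment in which it stays above a positive constant however long the delay is. Using a stochastic delay differential equation, we compute for a class of environments the fraction of the bias of DQN that survives. This fraction can be arbitrarily close to one at every delay, and on a graded chain of length $H$ it falls from one to zero at the delay $\log H$. For pure-noise rewards, the positive result extends to deep networks with separate weights for each stage.
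\end{abstract}

\maketitle

\section{Introduction}

Q-learning replaces the unknown value of the next state by the largest of several noisy estimates. The maximum favours positive errors, and bootstrapping adds them up along a trajectory \cite{TS}. The Deep Q-Network (DQN) \cite{Mnih} inherits this overestimation.

The standard remedy is Double DQN \cite{HGS}. It rests on a simple fact \cite{Has}: if one estimator selects the action and an independent unbiased estimator evaluates it, then the mean of the result is at most the true maximum. Double DQN does not train a second estimator. It selects with the online network and evaluates with the target network, which is an old copy of the online one. The online network is initialised at the target network and is then fitted to labels computed from it. A long delay erases the first of these dependences but not the second. It is therefore unclear whether any delay produces the independence on which the method relies.

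In this paper we answer this question for the tabular algorithm. The answer is a property of the transition graph, which we call graded if any two paths with the same endpoints have the same length. On a graded graph, a logarithmic delay makes the overestimation negligible (Theorem \ref{th:graded}). On every other graph there is an environment for which it persists at arbitrarily long delays (Theorem \ref{th:converse}). Theorem \ref{th:size} shows that the failure can be almost total, and that the logarithm is necessary. Theorem \ref{th:deep} carries the positive mechanism over to deep networks.

The mechanism is the following. Values travel backwards through the environment by one transition per target update. In a graded environment, the value read at a state during period $k$ is thus made of the samples collected at depth $h$ during period $k-1-h$, for $h=0,1,\dots$. The actions along the way are chosen with samples collected at depth $h$ during period $k-h$ or later. These two sets are disjoint, so a single table splits its own data. If two paths of different lengths join the same states, the selection can see the noise that it is about to evaluate.

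\subsection{Literature review and motivations}

Our starting point is the work of Lu and Mo \cite{LM}, who approximate DQN by a stochastic delay differential equation (SDDE) and suggest that the delay damps the effect of noise. Their estimate fixes the target period and the number of steps while the step size tends to zero, so the delay vanishes in the limit. We keep their i.i.d.\ model of experience replay, but let the delay be of order one or larger. We ask whether it removes the systematic error caused by noise.

For Q-learning with constant step size $\eta$, ties between optimal actions can cause a bias of order $\sqrt\eta$; see \cite{ZX}. The analyses \cite{Xiong,Weng} treat double Q-learning with two separately trained tables, and \cite{Ren} studies its bias under a postulated model for the errors. For Double DQN, the experiments in \cite{Fuji,NWM} show that overestimation persists, and the authors attribute this to the correlation between the two networks. Weissmann et al.\ \cite{Weiss} analyse the target period in tabular Q-learning and leave its interplay with overestimation open. We know of no earlier theorem that derives or refutes the required independence from the dynamics of Double DQN.

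We borrow three ideas. The unrolling of errors along a diagonal in depth and time appears in the variance calculation of \cite{ABS} for a chain, where action selection plays no role. Cancelling an initial condition by a shift of Gaussian noise is the method of coupling by change of measure \cite{ATW}; see \cite{HMS} for related couplings of SDDEs. The regeneration used for deep networks is the splitting construction of \cite{AN,Num}.

\subsection{Notations and organization}

We write $\|\cdot\|_\infty$ for the maximum norm of a table and $\|\cdot\|_p$, $p<\infty$, for the $L^p$ norm of a random variable. A variable $\xi$ is $v$-sub-Gaussian if $\E e^{\lambda\xi}\le e^{\lambda^2v^2/2}$ for all $\lambda\in\R$. Section \ref{sec:setting} describes the algorithm, Section \ref{sec:main} states the results, and Section \ref{sec:proof} proves them. Two routine lemmas are proved in Appendix \ref{app}.

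\section{Background and setting}\label{sec:setting}

Consider a finite Markov decision process (MDP) with kernel $p$ and a terminal state at which all value functions vanish. Let $N$ be the number of non-terminal state-action pairs $x=(s,a)$. The \emph{transition graph} has the non-terminal states as vertices, with an edge $s\to u$ if $p(u|s,a)>0$ for some $a$. Paths are directed, may repeat vertices and may have length zero. Let $H$ be the supremum of the number of vertices on a path, so that either $H\le N$ or $H=\infty$. The discount factor is $\gamma\in(0,1]$, where $\gamma=1$ is allowed only if $H<\infty$. The optimal values are $Q^*$ and $V^*$, and $\Delta(s,a)=V^*(s)-Q^*(s,a)\ge0$ is the action gap.

\begin{definition}
A directed graph is \emph{graded} if any two paths with the same initial vertex and the same final vertex have the same length.
\end{definition}

A graded graph has no cycle. Every finite-horizon MDP is graded once the time step is part of the state.

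\begin{assumption}\label{as:1}
The replayed transitions $(x_n,r_n,s_n')$, $n\ge0$, are i.i.d. The pair $x_n$ has a law $q$ with $q_{\min}=\min_xq(x)>0$, and $s_n'$ has law $p(\cdot|x_n)$. The reward is $r_n=R_n+\sigma(x_n)g_n$, where $R_n$ is bounded, $g_n$ is standard normal and independent of $(x_n,R_n,s_n')$, and $\sigma_{\min}=\min_x\sigma(x)>0$.
\end{assumption}

We call $(x_n)_{n\ge0}$ the \emph{schedule}. The Bellman noise is
\[
\xi_n=r_n+\gamma V^*(s_n')-Q^*(x_n).
\]
We fix $v$ such that $\xi_n$ is $v$-sub-Gaussian given $x_n$. Necessarily $v\ge\sigma_{\min}$.

Let $\eta\in(0,1)$ be the step size and $m\ge2$ the target period, and put $n^-=m\lfloor n/m\rfloor$. Starting from a deterministic table $Q_0$, Double DQN changes only the entry $x_n$ at step $n$:
\begin{equation}\label{e:alg}
\begin{gathered}
Q_{n+1}(x_n)=(1-\eta)Q_n(x_n)+\eta\big(r_n+\gamma V_n(s_n')\big),\\
V_n(s)=Q_{n^-}(s,\pi_n(s)),\qquad \pi_n(s)=\argmax_aQ_n(s,a).
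\end{gathered}
\end{equation}
Ties are broken by a fixed order. DQN is the same iteration with $V_n(s)=\max_aQ_{n^-}(s,a)$.

Period $k$ consists of the steps $km,\dots,(k+1)m-1$. At its first step the two tables coincide, so the delay has not yet had any effect. We study the estimate at its last step, and we measure the delay in relaxation times of the slowest entry:
\[
\widetilde V_k(s)=V_{(k+1)m-1}(s),\qquad \tau=\eta\,m\,q_{\min}.
\]

\section{Main Results}\label{sec:main}

Assumption \ref{as:1} is in force in all statements about the tabular algorithm.

\begin{theorem}\label{th:graded}
Suppose that the transition graph is graded. Put $L=\|Q_0-Q^*\|_\infty+\|\Delta\|_\infty$ and
\[
\varepsilon=10N^4\,\frac{L+v\sqrt\eta}{\sigma_{\min}\sqrt\eta}\,e^{-\tau/3}.
\]
Let $k\ge H$, and let $\mathcal E$ be any one of the errors $\widetilde V_k(s)-V^*(s)$ or $Q_{km}(x)-Q^*(x)$ of Double DQN. Then, for all $t\ge0$,
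\[
\E\,\mathcal E\le v\sqrt\eta\,\varepsilon,\qquad
\PP\Big(\mathcal E>v\sqrt\eta\,(t+\sqrt\varepsilon)\Big)\le e^{-t^2/(2H)}+\sqrt\varepsilon .
\]
If all actions are optimal, the same bounds hold for $-\mathcal E$.
\end{theorem}

\begin{remark}\label{rem:dqn}
No delay achieves this for DQN. Take $H$ states in a row with $A\ge2$ actions each, $\gamma=1$, $Q_0=0$ and standard normal rewards. Given the schedule, the part of $Q_n(s,a)$ due to its own rewards is centred Gaussian, with variance tending to $\eta/(2-\eta)$. At a given state these parts are independent of each other and of the bootstrapped parts. Bound the maximum from below by the entry whose standardised Gaussian part is largest, and use induction along the row. At the first state, DQN then satisfies for every $m$
\[
\liminf_{k\to\infty}\E\widetilde V_k(s)\ge H\sqrt{\frac{\eta}{2-\eta}}\;\E\max_{1\le i\le A}g_i\asymp H\sqrt{\eta\log A}.
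\]
For Double DQN on the same MDP, $\varepsilon=10N^4e^{-\tau/3}$. Once $\tau$ is a large multiple of $\log(AH)$, its mean error is negligible and its typical error is $O(\sqrt{\eta H})$.
\end{remark}

\begin{theorem}\label{th:converse}
Let $\mathcal G$ be a finite directed graph that is not graded, and let $\eta,\gamma\in(0,1)$. There are an MDP whose transition graph is a subgraph of $\mathcal G$, with at most two actions per state, a state $s$, and constants $c>0$ and $m_0$ with the following property. Under uniform replay, for every $Q_0$ and every $m\ge m_0$, Double DQN satisfies
\[
\liminf_{k\to\infty}\E\widetilde V_k(s)\ge V^*(s)+c.
\]
\end{theorem}

Together, the two theorems give the criterion in the title. For fixed $\eta,\gamma\in(0,1)$, the inequality
\[
\limsup_{m\to\infty}\ \limsup_{k\to\infty}\ \E\widetilde V_k(s)\le V^*(s)
\]
holds at every state of every MDP on a subgraph of $\mathcal G$ \emph{if and only if $\mathcal G$ is graded}.

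For a fixed MDP and small steps, only the optimal actions matter.

\begin{corollary}\label{cor}
Let $\gamma<1$ and $Q_0=Q^*$, and suppose that the graph formed by the transitions of the optimal actions is graded. If $\eta\to0$ and $\eta mq_{\min}\to\tau\in(0,\infty)$, then for every $s$ and every fixed $k\ge N$,
\[
\limsup\ \eta^{-1/2}\big|\E\widetilde V_k(s)-V^*(s)\big|\le10N^4v^2\sigma_{\min}^{-1}e^{-\tau/3}.
\]
\end{corollary}

This covers deterministic mazes in which the optimal actions follow shortest paths to a terminal goal, although such mazes have cycles.

\medskip
We next compute how much overestimation remains. A \emph{two-armed} MDP is given by a finite set $\mathcal Y\ni0$, a nonnegative matrix $P$ on $\mathcal Y$ with $P(\cdot,0)=0$, and a vector $b\ge0$ with $b(y)+\sum_{y'}P(y,y')\le1$. Its pairs are $(y,i)\in\mathcal Y\times\{1,2\}$. The pairs $(0,1)$ and $(0,2)$ are the two actions of a state $s$, and every other pair is a state with one action. The pair $(y,i)$ leads to $(y',i)$ with probability $P(y,y')$, leads to $s$ with probability $b(y)$, and otherwise terminates. Rewards are standard normal, replay is uniform, and $Q_0=Q^*=0$.

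Let $\eta\to0$ with $\eta m/N\to\tau\in(0,\infty)$. The difference between the two arms, divided by $\sqrt\eta$, is then described by the SDDE
\begin{equation}\label{e:sdde}
\dd D_t=\big(\gamma PD_{\lfloor t/\tau\rfloor\tau}-D_t\big)\dd t+\sqrt2\,\dd B_t
\end{equation}
in $\R^{\mathcal Y}$. Take the Gaussian solution for which $(D_{k\tau})_k$ is stationary, and put
\[
\rho(t)=\operatorname{Corr}\big(D_0(0),D_t(0)\big),\quad
\bar\rho=\frac{\int_0^\tau e^{t}\rho(t)\,\dd t}{e^\tau-1},\quad
\Gamma=\big[\gamma(I-\gamma P)^{-1}b\big](0).
\]
Thus $\Gamma<1$ is the expected discount at the first return to $s$. Let $\mathsf b_{\rm Double}$ and $\mathsf b_{\rm DQN}$ be the values of $\lim_{k\to\infty}\lim_{\eta\to0}\eta^{-1/2}\E\widetilde V_k(s)$ for the two algorithms.

\begin{theorem}\label{th:size}
In a two-armed MDP these limits exist, and
\begin{equation}\label{e:ratio}
\mathsf b_{\rm DQN}=\frac{\|D_0(0)\|_2}{\sqrt{2\pi}\,(1-\Gamma)},\qquad
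\frac{\mathsf b_{\rm Double}}{\mathsf b_{\rm DQN}}=(1-\Gamma)\rho(\tau)+\Gamma\bar\rho .
\end{equation}
\begin{itemize}
\item[(i)] For every $\lambda\in(0,1/100]$ and $\gamma\in(1-\lambda,1)$ there is such an MDP with three states for which, at every delay $\tau$,
\[
\mathsf b_{\rm Double}\ge(1-64\lambda)\,\mathsf b_{\rm DQN},\qquad
\mathsf b_{\rm DQN}\ge\frac{\sqrt\lambda}{6(1-\gamma)} .
\]
\item[(ii)] If $\gamma=1$ and each arm is a deterministic chain of $H$ pairs that then terminates, the MDP is graded and
\[
1-5\sqrt{e^\tau/H}\le\frac{\mathsf b_{\rm Double}}{\mathsf b_{\rm DQN}}\le10He^{-\tau}.
\]
\end{itemize}
\end{theorem}

\begin{remark}
In (i), Double DQN keeps nearly all of a bias that is proportional to the horizon. In (ii), the ratio falls from $1$ to $0$ in a window of bounded width around $\tau=\log H$, so the logarithmic delay of Theorem \ref{th:graded} has the right order. A particular MDP on a graph that is not graded can still be harmless. For example, $\mathcal Y=\{0\}$ and $b=1$ give $\rho(t)=e^{-t}$ and the ratio $(1-\gamma)e^{-\tau}+\gamma\tau/(e^\tau-1)$.
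\end{remark}

Finally we turn to deep networks, with Gaussian noise added to the weights as in \cite{LM}. There are stages $h=0,\dots,H-1$, each with an arbitrary measurable state space, a finite action set, and its own network $Q^h(s,a;\theta)$. The weights lie in a closed ball $\mathbb B\subset\R^d$ centred at the origin.

\begin{assumption}\label{as:2}
The functions $Q^h$ and $\nabla_\theta Q^h$ are measurable and uniformly bounded for $\theta\in\mathbb B$. There is an orthogonal matrix $J$ with $Q^h(\cdot;J\theta)=-Q^h(\cdot;\theta)$. At each step, each stage $h$ draws an independent sample $(s,a,r,s')$ from a fixed law, where $s'$ is terminal or lies in stage $h+1$. Given $(s,a,s')$, the law of $r$ is integrable and symmetric about zero.
\end{assumption}

For any architecture with a linear output layer, $J$ changes the sign of that layer. All true values are zero, so any nonzero mean is a bias. With $\Pi$ the projection onto $\mathbb B$, $\delta>0$ and independent standard normal vectors $W_n^h$, the iteration is
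\[
\theta^h_{n+1}=\Pi\Big(\theta_n^h+\eta\big[r+\gamma V_n(s')-Q^h(s,a;\theta_n^h)\big]\nabla_\theta Q^h(s,a;\theta_n^h)+\sqrt{\eta\delta}\,W_n^h\Big),
\]
where $V_n(u)=Q^{j}\big(u,\argmax_aQ^j(u,a;\theta_n^j);\theta^j_{n^-}\big)$ for $u$ in stage $j$.

\begin{theorem}\label{th:deep}
Under Assumption \ref{as:2} there is $c\in(0,1)$, independent of $m$ and of the initial weights, with the following property. For every $k\ge H$ and every state $s$, the law of $\widetilde V_k(s)$ is within total variation distance $2H(1-c)^{m/3}$ of a law symmetric about zero, and
\[
|\E\widetilde V_k(s)|\le2H(1-c)^{m/3}\max_h\sup|Q^h| .
\]
\end{theorem}

\section{Primary lemmas and the proofs of the main theorems}\label{sec:proof}

We begin with a moment bound that does not depend on how actions are selected. It is proved in Appendix \ref{app}.

\begin{lemma}\label{lem:mom}
Let $\pi_n$ be any policy determined by the samples before step $n$. Suppose that a table $Y_n$ is updated at $x_n$ by
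\[
Y_{n+1}(x_n)=(1-\eta)Y_n(x_n)+\eta\big(\xi_n'+\zeta_n+\gamma Y_{n^-}(s_n',\pi_n(s_n'))\big).
\]
Here $\xi_n'$ is a function of the $n$-th sample that is $v'$-sub-Gaussian given $x_n$, the variable $\zeta_n$ is determined by the samples up to step $n$, and $\|Y_0\|_\infty+\sup_n|\zeta_n|\le L'$. Then, conditionally on the schedule, for all $p\ge2$, $n$ and $x$,
\[
\|Y_n(x)\|_p\le\big(L'+v'\sqrt{\eta p}\big)\sum_{0\le j<H}(\gamma N^{1/p})^j .
\]
\end{lemma}

The lemma applies to $Y_n=Q_n-Q^*$, with $\xi_n'=\xi_n$ and $\zeta_n=-\gamma\Delta(s_n',\pi_n(s_n'))$. If $\gamma<1$, the sum is finite for all large $p$. If $H\le N$, we take $p=2N^2$, so that $N^{H/p}\le e^{1/(2e)}<\sqrt2$. Conditionally on the schedule, this gives
\begin{equation}\label{e:B}
\|Q_n(x)-Q^*(x)\|_2\le B:=2N^2(L+v\sqrt\eta).
\end{equation}

Let $I_j^-$ be the first $\lfloor m/2\rfloor$ steps of period $j$, and let $I_j^+$ be its remaining steps. Each set has at least $m/3$ elements.

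\subsection{Graded graphs}

Fix a state $s$ and $k\ge H$. Only the pairs at states reachable from $s$ affect the values at $s$, and $x$ ranges over these pairs in this subsection. Since the graph is graded, each of them has a depth $h(x)\in\{0,\dots,H-1\}$, the length of any path from $s$ to its state. Every transition either increases the depth by one or terminates.

We condition on the schedule until the last step of the proof. For $x$ of depth $h$, put
\[
E(x)=\{n\in I^+_{k-1-h}:x_n=x\},\qquad F(x)=\{n\in I^-_{k-h}:x_n=x\},
\]
and let $e(x)=(1-\eta)^{|E(x)|}$ and $f(x)=(1-\eta)^{|F(x)|}$. If $n$ belongs to one of these sets and is followed in it by $i$ elements, put $w_n=\eta(1-\eta)^i$. We call the samples indexed by the sets $E(x)$ the \emph{evaluation samples}. Define
\[
Z(x)=\sum_{n\in E(x)}w_n\xi_n,\qquad W(x)=Q_{(k-h(x))m}(x)-Q^*(x),\qquad y_n=(s_n',\pi_n(s_n')).
\]
Since $\sum_{n\in E(x)}w_n^2\le\eta$, each $Z(x)$ is $v\sqrt\eta$-sub-Gaussian.

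If $\mathcal E$ is the error of a table entry at $s$, let $a_*$ be the action of that entry. If $\mathcal E=\widetilde V_k(s)-V^*(s)$, let $a_*=\pi_{(k+1)m-1}(s)$. Define random masses recursively in the depth by
\[
\mu(s,a)=\one\{a=a_*\},\qquad
\mu(y)=\gamma\sum_{x:\,h(x)=h(y)-1}\mu(x)\sum_{n\in E(x)}w_n\one\{y_n=y\}.
\]
The total mass at each depth is at most one.

\begin{lemma}\label{lem:dec}
We have $\mathcal E=M-G+T$, where $M=\sum_x\mu(x)Z(x)$, $G\ge0$ and $\E|T|\le B\sum_xe(x)$. If all actions are optimal, then $G=0$.
\end{lemma}

\begin{proof}
Let $x$ have depth $h$, and let $n_h=\min I^+_{k-1-h}$. During $I^+_{k-1-h}$ the target table is $Q_{(k-h-1)m}$, and this is the table that defines $W$ at depth $h+1$. Hence \eqref{e:alg} gives
\[
W(x)=Z(x)+\gamma\sum_{n\in E(x)}w_n\big(W(y_n)-\Delta(y_n)\big)+e(x)\big(Q_{n_h}(x)-Q^*(x)\big),
\]
with $W=\Delta=0$ at the terminal state. Multiply by $\mu(x)$ and sum over $x$. The terms $\mu(x)W(x)$ of positive depth cancel, which leaves
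\[
W(s,a_*)=M-\sum_{h(x)\ge1}\mu(x)\Delta(x)+\sum_x\mu(x)e(x)\big(Q_{n_{h(x)}}(x)-Q^*(x)\big).
\]
The last sum is $T$, and it is bounded by \eqref{e:B}. Finally, $\mathcal E$ equals $W(s,a_*)$ or $W(s,a_*)-\Delta(s,a_*)$.
\end{proof}

Overestimation is thus a correlation between $\mu$ and $Z$. The selections depend on the evaluation samples through the remnants $f(x)W(x)$ of old table entries. These remnants are tiny, but $\argmax$ is discontinuous, and a changed selection can cause further changes upstream. We therefore remove the remnants exactly, by a change of measure.

\begin{lemma}\label{lem:shift}
Put $\varphi=\sum_xf(x)$ and $\mathfrak h=2B\varphi/(\sigma_{\min}\sqrt\eta)$. If $\varphi\le1/2$, there is a law $\widehat\PP$ of the samples with relative entropy $\mathrm{KL}(\PP\,|\,\widehat\PP)\le\mathfrak h^2$ under which each $Z(x)$ has its original law and $M$ is $v\sqrt{\eta H}$-sub-Gaussian.
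\end{lemma}

\begin{proof}
As $f(x)\le1/2$, we have
\[
S(x):=\sum_{n\in F(x)}w_n^2=\frac{\eta(1-f(x)^2)}{2-\eta}\ge\frac{3\eta}8 .
\]
For $n\in F(x)$ put
\[
d_n=-\frac{w_nf(x)W(x)}{\sigma(x)S(x)},
\]
and put $d_n=0$ at all other steps. Each $d_n$ is determined by the samples before step $n$. Define $\widehat\PP$ by giving $g_n$ the conditional law $\mathcal N(d_n,1)$ and leaving the law of $(R_n,s_n')$ unchanged. The algorithm remains the same function of the samples. Under $\widehat\PP$, with $\hat g_n=g_n-d_n$, the triples $\omega_n=(R_n,s_n',\hat g_n)$ are independent and have the original laws. By the chain rule for relative entropy and \eqref{e:B},
\[
\mathrm{KL}(\PP\,|\,\widehat\PP)=\frac12\sum_n\E d_n^2=\sum_x\frac{f(x)^2\,\E W(x)^2}{2\sigma(x)^2S(x)}\le\frac{4B^2\varphi^2}{3\eta\sigma_{\min}^2}\le\mathfrak h^2 .
\]

Let $\mathcal F$ be the $\sigma$-field generated by the $\omega_n$ with $n\ge(k-h(x_n))m$. We claim that
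\begin{equation}\label{e:meas}
Q_n(x)\text{ is $\mathcal F$-measurable for all }n\ge\min I^+_{k-h(x)} .
\end{equation}
We use downward induction on $h=h(x)$. The shifts were chosen so that
\[
\sum_{n\in F(x)}w_n\sigma(x)d_n=-f(x)W(x).
\]
At time $\min I^+_{k-h}$ the entry $x$ therefore equals
\[
f(x)Q^*(x)+\sum_{n\in F(x)}w_n\big(R_n+\sigma(x)\hat g_n+\gamma V_n(s_n')\big).
\]
All later updates of $x$ are unshifted. For $n\ge(k-h)m$ and $u$ of depth $h+1$, the value $V_n(u)$ involves only the entries of $u$ at the times $n$ and $n^-$. Both times are at least $(k-h)m\ge\min I^+_{k-h-1}$, so the induction hypothesis applies to these entries. At the largest depth $V_n(s_n')=0$. This proves \eqref{e:meas}.

The evaluation samples are unshifted and are not among the generators of $\mathcal F$. Under $\widehat\PP$ they are independent of each other and of $\mathcal F$, with their original laws. By \eqref{e:meas}, $a_*$ is $\mathcal F$-measurable. So is $\pi_n(u)$ whenever $n\in E(x)$ and $u$ has depth $h(x)+1$. Hence the masses at depth $h$ are measurable with respect to the $\sigma$-field $\mathcal F_h$ generated by $\mathcal F$ and the evaluation samples of depth less than $h$. The variables $Z(x)$ of depth $h$ are independent of each other and of $\mathcal F_h$, and $\sum_{h(x)=h}\mu(x)^2\le1$. Thus
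\[
\widehat\E\Big[\exp\Big(\lambda\sum_{h(x)=h}\mu(x)Z(x)\Big)\,\Big|\,\mathcal F_h\Big]\le e^{\lambda^2v^2\eta/2}.
\]
Applying this for $h=H-1,\dots,0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:graded}]
Suppose first that $\varphi\le1/2$. The squared Hellinger distance $\int(\sqrt{\dd\PP}-\sqrt{\dd\widehat\PP})^2$ is at most the relative entropy, hence at most $\mathfrak h^2$. In particular, the total variation distance is at most $\mathfrak h$. Since $|M|\le\sum_x|Z(x)|$, the $L^2$ norm of $M$ is at most $Nv\sqrt\eta$ under both laws. Also $\widehat\E M=0$. The Cauchy--Schwarz and Chernoff inequalities now give
\begin{equation}\label{e:M}
|\E M|\le2Nv\sqrt\eta\,\mathfrak h,\qquad \PP(\pm M>v\sqrt\eta\,t)\le e^{-t^2/(2H)}+\mathfrak h .
\end{equation}
If $\varphi>1/2$, then $\mathfrak h\ge1$ and \eqref{e:M} is trivial.

Now average over the schedule. In $j$ steps the number of visits to $x$ is binomial, and the mean of $(1-\eta)^{\text{visits}}$ is $(1-\eta q(x))^j$. Hence $\E e(x)$ and $\E f(x)$ are at most $e^{-\tau/3}$. It follows that
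\[
\E\mathfrak h\le\frac{2\varepsilon}{5N},\qquad |\E M|\le\frac45v\sqrt\eta\,\varepsilon,\qquad \E|T|\le\frac15v\sqrt\eta\,\varepsilon .
\]
Lemma \ref{lem:dec} gives the bound on the mean. The tail bound is trivial if $\varepsilon>1$. Otherwise it follows from \eqref{e:M} and $\PP(|T|>v\sqrt{\eta\varepsilon})\le\sqrt\varepsilon/5$. If $G=0$, the same argument applies to $-\mathcal E$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Let $Q^\circ$ be the run with the same samples in which $\argmax$ is restricted to optimal actions. The proof of Theorem \ref{th:graded} applies to its optimal entries, because samples of other pairs do not affect them. It gives the stated two-sided bound for $Q^\circ$, with $L=0$.

Let $\Delta_0$ be the smallest positive gap; if there is none, we are done. Apply Lemma \ref{lem:mom} to the whole table $Q^\circ-Q^*$, with $L'=0$ and a large $p\ge8$. Since $m=O(1/\eta)$, a union bound gives
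\[
\PP\Big(\max_{n<(k+1)m}\|Q_n^\circ-Q^*\|_\infty\ge\Delta_0/2\Big)=O(\eta^3).
\]
Outside this event every greedy action is optimal, so the two runs coincide. Both are bounded in $L^2$ by Lemma \ref{lem:mom}. Their means therefore differ by $O(\eta^{3/2})$.
\end{proof}

\subsection{Graphs that are not graded}

Values move by one edge per period, whereas a change of selection can cross many edges within one period. We use this to warn a state that its target entry contains a rare negative reward. The state then avoids reading that entry, which biases its value upwards.

If $\mathcal G$ has a cycle, take a simple cycle $s=u_0,u_1,\dots,u_d=z=s$ and put $\ell=0$. Otherwise take two paths with common endpoints $s,z$ and different lengths $\ell<\ell+d$, with the total length minimal. They share no interior vertex, since cutting at such a vertex would give a smaller pair. Write the longer path as $s=u_0,\dots,u_{d+\ell}=z$. In both cases $d\ge1$, and the states of the MDP are the vertices just chosen.

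Put
\[
\Lambda=\frac{\sqrt\eta}{1-\sqrt{1-\eta}}\ge1,\qquad p_0=\tfrac12(3\Lambda)^{-d},\qquad \vartheta=\eta(\eta\gamma)^\ell .
\]
We shall choose $\kappa\in(0,\vartheta]$, then $\beta\in(0,1/2]$, and then a common noise level $\sigma>0$. Let $\kappa_j=\kappa(\eta\gamma/2)^{d-j}$. The MDP is as follows.
\begin{itemize}
\item Every state has an action $\go$. At states other than $s$ and $z$ it leads to the next vertex of the path. At $s$ it leads to $u_1$ with probability $p_0$; otherwise it follows the short path if $\ell\ge1$, and terminates if $\ell=0$. If $\ell\ge1$, it terminates at $z$.
\item At $(z,\go)$ we have $R_n=-1$ with probability $\beta$ and $R_n=0$ otherwise, independently of $s_n'$. At the other $\go$ pairs $R_n=0$.
\item For $j<d$, the state $u_j$ has a second action $\stp$, which terminates with $R_n=-\kappa_j$.
\end{itemize}
We require $\beta<(1-\gamma)\kappa_0$, so that $\go$ is optimal everywhere. Let $P_\go$ be its transition matrix on the states. Below, the constants $K_i$ and $c_0>0$ depend only on $\mathcal G$, $\eta$ and $\gamma$.

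Write $Q_n=Y_n-C_n$, where $C_0(u,\go)=0$, $C_0(u_j,\stp)=\kappa_j$ and
\[
C_{n+1}(x_n)=(1-\eta)C_n(x_n)+\eta\big(-R_n+\gamma O_n(s_n')\big),\qquad O_n(u)=C_{n^-}(u,\pi_n(u)).
\]
Here $\pi_n$ is the selection made by the true algorithm. Then $0\le C_n\le1/(1-\gamma)$, and $C_n(u_j,\stp)=\kappa_j$ for all $n$.

Given the selections, $Y_n$ is the sum of a part due to $Y_0$ and a part due to the variables $\sigma g_n$. The first part is bounded. It tends to zero almost surely, because every pair is updated infinitely often, so the upper limit of its norm is at most $\gamma$ times itself. Lemma \ref{lem:mom} bounds the second part in $L^2$ by $K_0\sigma$. We may therefore choose $\sigma$, independently of $m$ and $Q_0$, such that
\begin{equation}\label{e:Y}
\limsup_n\E\|Y_n\|_\infty\le\beta^2,\qquad \limsup_n\PP\big(\|Y_n\|_\infty>\kappa_0/4\big)\le\beta^2 .
\end{equation}
Call the time $n$ \emph{quiet} if $\|Y_n\|_\infty\le\kappa_0/4$. At a quiet time, for $j<d$,
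\begin{equation}\label{e:switch}
\pi_n(u_j)=
\begin{cases}
\stp&\text{if }C_n(u_j,\go)\ge2\kappa_j,\\
\go&\text{if }C_n(u_j,\go)<\kappa_j/2.
\end{cases}
\end{equation}

The next two lemmas compare the cost of the warnings with their benefit.

\begin{lemma}\label{lem:cost}
For $j<d$ we have $\limsup_n\kappa_j\PP(\pi_n(u_j)=\stp)\le K_2\sqrt\kappa\,\beta$.
\end{lemma}

\begin{proof}
Put $a(u)=\limsup_n\E\sqrt{C_n(u,\go)}<\infty$. By \eqref{e:Y}, \eqref{e:switch} and Markov's inequality,
\begin{equation}\label{e:stop}
\limsup_n\sqrt{\kappa_j}\,\PP(\pi_n(u_j)=\stp)\le\sqrt2\,a(u_j)+\beta .
\end{equation}
Hence $\limsup_n\E\sqrt{O_n(u)}\le3a(u)+\beta$ for every $u$.

Expand $C_n(u,\go)$ as a weighted sum over past visits, and use the subadditivity of the square root. The weight of a visit depends only on the later schedule, so it is independent of the term that it multiplies. The square roots of the weights sum to at most $\Lambda$, and their means decay geometrically with the age of the visit. Therefore
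\[
a\le2\Lambda\beta+3\Lambda P_\go\,a .
\]
If $\ell\ge1$, then $P_\go$ is nilpotent. If $\ell=0$, then $(3\Lambda P_\go)^d=I/2$. In both cases iteration gives $a\le K_1\beta$. Insert this in \eqref{e:stop} and use $\kappa_j\le\kappa$.
\end{proof}

\begin{lemma}\label{lem:gain}
Choose an integer $d'$ with $(1-\eta)^{d'}\le1/4$. If $m>d+d'$ and $n_k=(k+1)m-1$, then
\[
\liminf_k\PP\big(C_{km}(s,\go)\ge\vartheta,\ \pi_{n_k}(s)=\stp\big)\ge c_0\beta-(d+1)\beta^2 .
\]
\end{lemma}

\begin{proof}
We prescribe a bounded number of samples. Since all terms in the recursion for $C$ are nonnegative, the other samples cannot spoil the lower bounds.

Let the last step of period $k-\ell-1$ sample $(z,\go)$ with $R_n=-1$. For $i=1,\dots,\ell$, let the last two steps of period $k-\ell-1+i$ sample $\go$ at the two vertices that lie $i$ edges before $z$ on the two paths, each with a transition along its path. The successors read in these $2\ell$ steps have only one action. By induction on $i$,
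\[
C_{km}(s,\go)\ge\vartheta\quad\text{and}\quad C_{km}(u_d,\go)\ge\vartheta .
\]
This event has probability at least $\frac12N^{-2\ell-1}\beta$.

We now prescribe samples in period $k$, and describe their effect when the times $n_k-d,\dots,n_k$ are quiet. Suppose that $u_d$ selects $\go$ at time $n_k-d$, which is automatic if $\ell\ge1$. Then $O_{n_k-d}(u_d)\ge\vartheta\ge\kappa_d$. Let the steps $n_k-d,\dots,n_k-1$ sample $\go$ at $u_{d-1},\dots,u_0$, in this order, with transitions $u_j\to u_{j+1}$. The update at $u_j$ makes its entry at least $\eta\gamma\kappa_{j+1}=2\kappa_j$. By \eqref{e:switch}, $u_j$ selects $\stp$ at the next time, and then $O(u_j)=\kappa_j$. By induction, $s$ selects $\stp$ at time $n_k$.

If $\ell=0$, we first inspect $C_{n_k-d-d'}(s,\go)$. If it is at least $2\kappa_0$, we instead let the next $d+d'$ steps sample $(s,\stp)$, and $s$ selects $\stp$ at time $n_k$. Otherwise we let the next $d'$ steps sample $(s,\go)$ with termination and $R_n=0$. This brings the entry below $\kappa_0/2$. So $u_d=s$ selects $\go$ at time $n_k-d$, and we continue as above.

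In every case the samples prescribed in period $k$ have conditional probability at least $p_0(4N)^{-d-d'}$. It remains to subtract, using \eqref{e:Y}, the probability that one of the $d+1$ times is not quiet.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:converse}]
We have $O_n(u)=C_{n^-}(u,\go)$ at states with one action, and
\begin{equation}\label{e:O}
O_n(u_j)=C_{n^-}(u_j,\go)+\big(\kappa_j-C_{n^-}(u_j,\go)\big)\one\{\pi_n(u_j)=\stp\},\qquad j<d.
\end{equation}
The means satisfy
\[
\E C_{n+1}(\cdot,\go)=\Big(1-\frac\eta N\Big)\E C_n(\cdot,\go)+\frac\eta N\big(\beta\one_z+\gamma P_\go\E O_n\big).
\]
Put $\bar C=\limsup_n\E C_n(\cdot,\go)$. By \eqref{e:O} and Lemma \ref{lem:cost},
\[
\bar C\le\beta\one_z+\gamma P_\go\bar C+\gamma K_2\sqrt\kappa\,\beta .
\]
Since $V^*=-\beta\one_z+\gamma P_\go V^*$, this gives $\bar C\le-V^*+\gamma K_2\sqrt\kappa\,\beta/(1-\gamma)$. Now use \eqref{e:O} at $s$ and at time $n_k$, this time keeping its negative term. Lemmas \ref{lem:cost} and \ref{lem:gain} and \eqref{e:Y} yield
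\[
\liminf_k\E\widetilde V_k(s)\ge V^*(s)+\Big(\vartheta c_0-\frac{K_2\sqrt\kappa}{1-\gamma}\Big)\beta-(d+2)\beta^2 .
\]
Choose $\kappa$ so that the bracket is positive, then $\beta$ small, and then $\sigma$ as in \eqref{e:Y}. None of these choices depends on $m$ or $Q_0$.
\end{proof}

\subsection{The delay equation}

In a two-armed MDP put $U_n(y)=\eta^{-1/2}(Q_n(y,1)-Q_n(y,2))$. Let $D^0$ be the solution of \eqref{e:sdde} started at zero. The following lemma is proved in Appendix \ref{app}.

\begin{lemma}\label{lem:limit}
For both algorithms, $U_n$ is bounded in $L^2$ uniformly in $n$ and $\eta$. If $j$ is fixed, $\lfloor n/m\rfloor=j$ and $n\eta/N\to t$, then $(U_{jm},U_n)$ converges in law to $(D^0_{j\tau},D^0_t)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:size}]
Let $A_n(y)=\frac12\eta^{-1/2}\E[Q_n(y,1)+Q_n(y,2)]$. Then $\eta^{-1/2}\E V_n(s)=A_{n^-}(0)+c_n$, where
\[
c_n=\tfrac12\E\big[U_{n^-}(0)\operatorname{sign}U_n(0)\big]\ \text{ for Double DQN},\qquad c_n=\tfrac12\E|U_{n^-}(0)|\ \text{ for DQN}.
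\]
Taking expectations in \eqref{e:alg} gives
\[
A_{n+1}=A_n+\frac\eta N\Big(\gamma PA_{n^-}+\gamma b\,(A_{n^-}(0)+c_n)-A_n\Big).
\]
For centred jointly Gaussian $X,X'$ with positive variances,
\[
\tfrac12\E[X\operatorname{sign}X']=\operatorname{Corr}(X,X')\,\|X\|_2/\sqrt{2\pi}.
\]
The variable $D^0_t(0)$ has a density for $t>0$. So Lemma \ref{lem:limit} shows that $c_n$ is bounded and converges when $n\eta/N\to t>0$ within a fixed period. By dominated convergence, the limits $A^j=\lim_{\eta\to0}A_{jm}$ exist and satisfy
\[
A^{j+1}=(1-\alpha)A^j+\alpha\gamma\big(PA^j+b\,(A^j(0)+\bar c_j)\big),\qquad \alpha=1-e^{-\tau}.
\]
Here $\bar c_j$ is the average of the limit of $c_n$ over period $j$, with weight proportional to $e^t$.

The matrix $(1-\alpha)I+\alpha\gamma P$ has spectral radius less than one, so the law of $D^0$ over period $j$ tends to the stationary one. Put $c_*=\|D_0(0)\|_2/\sqrt{2\pi}$. Then $\bar c_j\to\bar c$, where $\bar c=\bar\rho c_*$ for Double DQN and $\bar c=c_*$ for DQN. If $\gamma<1$, the recursion for $A^j$ is a contraction in the maximum norm. If $\gamma=1$, then $\Gamma=0$ and $A^j(0)=0$, because $s$ lies on no cycle. In both cases $A^j(0)\to\Gamma\bar c/(1-\Gamma)$. Adding the limit of $c_n$ at the end of the period, which is $\rho(\tau)c_*$ or $c_*$, proves \eqref{e:ratio}.

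\smallskip
(i) Take $\mathcal Y=\{0,1\}$, $P(0,1)=P(1,1)=(1-\lambda)/\gamma$ and $b\equiv1-(1-\lambda)/\gamma$. Then $1-\Gamma=(1-\gamma)/\lambda$. For $t\le\tau$,
\[
D_t(1)=\big(1-\lambda(1-e^{-t})\big)D_0(1)+G_t,
\]
where $G_t$ is independent of $D_0$ and has variance $1-e^{-2t}$. By stationarity,
\[
\|D_0(1)\|_2^2=\frac{2-\alpha}{\lambda(2-\lambda\alpha)}\in\Big[\frac1{2\lambda},\frac1\lambda\Big],
\]
and so $\|D_t(1)-D_0(1)\|_2\le2$. The process $D_t(0)-D_t(1)$ is a stationary Ornstein--Uhlenbeck process of variance $2$, and its increments have norm at most $2$. Therefore
\[
\|D_t(0)-D_0(0)\|_2\le4,\qquad \|D_0(0)\|_2\ge\frac1{\sqrt{2\lambda}}-\sqrt2\ge\frac1{2\sqrt\lambda}.
\]
The angle between $D_0(0)$ and $D_t(0)$ in $L^2$ is thus acute, with sine at most $8\sqrt\lambda$. Hence $\rho(t)\ge1-64\lambda$, and both claims follow from \eqref{e:ratio}.

\smallskip
(ii) Here $\Gamma=0$, so the ratio is $\rho(\tau)$. At the update times,
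\[
D_{(k+1)\tau}(y)=(1-\alpha)D_{k\tau}(y)+\alpha D_{k\tau}(y+1)+G_k(y),\qquad 0\le y<H,
\]
with i.i.d.\ Gaussian $G_k(y)$ and $D(H)=0$. The spectral density of $(D_{k\tau}(0))_k$ on $[-\pi,\pi]$ is therefore proportional to
\[
\phi(\omega)=\sum_{j=1}^H\big(1+2\chi(1-\cos\omega)\big)^{-j},\qquad \chi=e^{-\tau}/\alpha^2,
\]
and $\rho(\tau)=\int\phi(\omega)\cos\omega\,\dd\omega/\int\phi(\omega)\,\dd\omega$.

For the lower bound we may assume $He^{-\tau}\ge1$. Summing the geometric series gives $(1-\cos\omega)\phi(\omega)\le1/(2\chi)$. Also $\phi(\omega)\ge H/e$ for $|\omega|\le(\chi H)^{-1/2}$. Thus
\[
1-\rho(\tau)\le\frac{\pi e}{2\sqrt{\chi H}}\le5\sqrt{e^\tau/H}.
\]
For the upper bound we may assume $He^{-\tau}\le1/10$. Then $4\chi H\le5He^{-\tau}\le1/2$ and $H(1-4\chi H)\le\phi\le H$. Since $\cos\omega$ integrates to zero, $\rho(\tau)\le4\chi H/(1-4\chi H)\le10He^{-\tau}$.
\end{proof}

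\subsection{Deep networks}

\begin{proof}[Proof of Theorem \ref{th:deep}]
Earlier stages do not affect later ones, so we may assume that $s$ lies in stage $0$. Given the past, the stages are updated independently, and stage $h$ follows a kernel $K^h(\theta^h_n,\theta^{h+1}_n,\theta^{h+1}_{n^-};\cdot)$. For $h=H-1$ the last two arguments are absent.

Assumption \ref{as:2} gives $\nabla_\theta Q^h(\cdot;J\theta)=-J\nabla_\theta Q^h(\cdot;\theta)$, and $\Pi$ commutes with $J$. Replacing $(r,W)$ by $(-r,JW)$ in the iteration shows that
\begin{equation}\label{e:equiv}
K^h(J\theta,\theta',J\theta'';JA)=K^h(\theta,\theta',\theta'';A)
\end{equation}
for Borel sets $A\subset\mathbb B$. The selecting weights $\theta'$ are the same on both sides.

With probability at least $1/2$ the reward lies in a fixed bounded set, and then so does the centre of the Gaussian step. Hence $K^h\ge c\nu$ for all arguments, where $\nu$ is the uniform law on $\mathbb B$ and $c\in(0,1)$ does not depend on $m$. We may therefore realise the process with independent Bernoulli$(c)$ marks and independent uniform variables $\omega^h_n$. At a marked step, $\theta^h_{n+1}$ is a function of $\omega^h_n$ alone and has law $\nu$. At an unmarked step, $\omega_n^h$ is used to sample from $(K^h-c\nu)/(1-c)$. Both kernels satisfy \eqref{e:equiv}.

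Except with probability $2H(1-c)^{m/3}$, every stage $h$ has marks at some steps $e_h\in I^+_{k-1-h}$ and $f_h\in I^-_{k-h}$. Condition on such a configuration of marks, and let $\mathcal F$ be generated by the $\omega^h_n$ with $n\ge f_h$. The downward induction that proved \eqref{e:meas} shows that $\theta^h_n$ is $\mathcal F$-measurable for $n>f_h$.

Put $\Theta_h=\theta^h_{(k-h)m}$. This vector is obtained by starting from $\nu$ at time $e_h+1$ and applying the kernels above until the end of period $k-1-h$. In these kernels the selecting weights are $\mathcal F$-measurable, because $e_h>f_{h+1}$, and the target weights equal $\Theta_{h+1}$. The variables $\omega^h_n$ used here are independent of $\mathcal F$ and of $\Theta_{h+1},\dots,\Theta_{H-1}$. By \eqref{e:equiv} and downward induction, the law of each $\Theta_h$ given $\mathcal F$ is invariant under $J$.

Finally, $\widetilde V_k(s)=Q^0(s,a_*;\Theta_0)$ with an $\mathcal F$-measurable action $a_*$. Its conditional law is therefore symmetric, and both claims follow.
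\end{proof}

\section{Conclusion}

On a graded transition graph, the delay in Double DQN separates the samples that select from those that evaluate, and a logarithmic delay is enough. On every other graph the separation can fail at arbitrarily long delays. A three-state example with self-loops retains almost the whole bias of DQN. This makes precise one way in which the delay of \cite{LM} acts on noise, and it identifies one possible cause of the persistent overestimation reported in \cite{NWM}.

All our results use i.i.d.\ replay, so they do not cover a buffer that reuses transitions over many target periods. Theorem \ref{th:graded} uses the Gaussian component of the rewards, and it does not bound the underestimation caused by selecting suboptimal actions. Theorem \ref{th:deep} is limited to symmetric rewards and to stages that share no weights, and its rate may be very small in high dimension. Deep networks with general rewards and shared weights remain open.

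\appendix

\section{Proof of lemmas in Section \ref{sec:proof}}\label{app}

\subsection{Proof of Lemma \ref{lem:mom}}

Condition on the schedule. Let $H(x)\le H$ be the supremum of the number of vertices on a path that starts at the state of $x$. Put
\[
B_h=(L'+v'\sqrt{\eta p})\sum_{0\le j<h}(\gamma N^{1/p})^j .
\]
We show by induction on $n$ that $\|Y_n(x)\|_p\le B_{H(x)}$. Unrolling the updates of $x$ gives
\[
Y_n(x)=w_*Y_0(x)+\sum_{i<n:\,x_i=x}w_i\big(\xi_i'+\zeta_i+\gamma Y_{i^-}(s_i',\pi_i(s_i'))\big).
\]
The weights are deterministic, nonnegative and sum to one, and $\sum_iw_i^2\le\eta$. The terms with $Y_0$ and $\zeta$ contribute at most $L'$.

The sum $Z=\sum_iw_i\xi_i'$ is $v'\sqrt\eta$-sub-Gaussian. Take $\lambda=\sqrt p/(v'\sqrt\eta)$ in the inequality $|Z|^p\le(p/(e\lambda))^pe^{\lambda|Z|}$. This gives $\|Z\|_p\le2^{1/p}v'\sqrt{\eta p/e}\le v'\sqrt{\eta p}$.

Since $s_i'$ is independent of $Y_{i^-}$,
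\[
\E|Y_{i^-}(s_i',\pi_i(s_i'))|^p\le\sum_up(u|x)\sum_a\E|Y_{i^-}(u,a)|^p\le NB_{H(x)-1}^p .
\]
Minkowski's inequality completes the induction. \qed

\subsection{Proof of Lemma \ref{lem:limit}}

Lemma \ref{lem:mom} with $L'=0$ gives $\sup_n\E\|Q_n\|_\infty^2=O(\eta)$ for both algorithms, which is the first claim. The term $V_n(s)$ enters the conditional mean increments of the two arms with the same coefficient, so it cancels in their difference:
\[
U_{n+1}=U_n+\frac\eta N(\gamma PU_{n^-}-U_n)+\sqrt\eta\,(\psi_n+\psi_n').
\]
Here the vectors $\psi_n(y)=g_n(\one\{x_n=(y,1)\}-\one\{x_n=(y,2)\})$ are i.i.d.\ and centred, with covariance $2I/N$. The $\psi_n'$ are martingale differences with $\E|\psi_n'|^2=O(\eta)$. With $a=1-\eta/N$ and $jm\le n\le(j+1)m$, we obtain
\[
U_n=\big(a^{n-jm}I+(1-a^{n-jm})\gamma P\big)U_{jm}+\sqrt\eta\sum_{i=jm}^{n-1}a^{n-1-i}(\psi_i+\psi_i').
\]
The contribution of $\psi'$ has second moment $O(\eta^2m)=O(\eta)$. The contribution of $\psi$ is independent of $U_{jm}$. By the Lindeberg central limit theorem it converges in law to $\mathcal N\big(0,(1-e^{-2(t-j\tau)})I\big)$. Since $a^{n-jm}\to e^{-(t-j\tau)}$, the limit is the transition law of \eqref{e:sdde} from time $j\tau$ to time $t$. Induction on $j$ completes the proof. \qed

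\end{document}
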